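# Minimax Rates for the non-Gaussian Dimension in Structural Linear Models with Excess Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cabello (2022) counts the non-Gaussian shocks of a possibly non-fundamental SVARMA model with as many shocks as variables. We determine how far such a count can be extended when the shocks may be more numerous. The problem is to tell at most $r$ non-Gaussian shocks from up to $n>r$, when more than $r$ of them have a $k$-th cumulant of size at least $\kappa$. We assume independent shocks with $2k$ bounded moments and a bounded class of VARMA models, containing suitable MA(1) models, in which non-Gaussian shocks have separated transfer functions. With $T$ observations, the smallest detectable $\kappa$ is of order $T^{-1/2}$ if $r+n<k$. Otherwise it is of order $(\log T)^{1-k/2}$ if $r+n=k$ or $r=0$, and $(\log T/\log\log T)^{1-k/2}$ in the remaining cases. One estimator attains all three rates. Moreover, for any square SVARMA dynamics without unit roots, a suitable shock with small skewness $\kappa$ cannot be told from two skewed shocks with fewer than $e^{c/\kappa^2}$ observations.

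## 1 Introduction

Statistical identification of structural time series models rests on independent, non-Gaussian shocks (Comon, 1994; Gouriéroux, Monfort and Renne, 2020). It is therefore useful to know how many shocks are non-Gaussian. Nordhausen et al. (2017) study this question for static mixtures, and Maxand (2020) and Guay (2021) for causal SVAR models. Cabello (2022) removes the restriction on the location of the roots. He shows that the number of skewed, or non-mesokurtic, shocks is the rank of a matrix built from the spectrum of order three or four.

These procedures assume as many shocks as variables. Roots inside the unit circle are only one reason why shocks may fail to be recoverable from current and past data. Another is an excess of shocks, as when anticipated and unanticipated disturbances enter the same equation (see Pagan and Robinson, 2022). A rank that is at most the number of variables cannot count all the shocks of such a system. It is natural to ask whether a better statistic can, and at what cost.

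The literature on overcomplete independent component analysis treats static versions of this problem. Uniqueness results go back to Kagan, Linnik and Rao (1973); see Wang and Seigal (2024) for a recent account. The closest lower bound we know is that of Anderson et al. (2014), who show that learning an overcomplete mixture in low dimension can need a sample size exponential in a power of the number of sources. Xiao et al. (2026) study the difficulty of estimating a rotation when the source directions are equally spaced. In our problem the number of shocks and their separation stay fixed, and the target is the count itself. We know of no earlier minimax rate for it.

We obtain that rate for every cumulant order $k\ge3$ and every pair $r<n$, over the class described in Assumption 2.1. For the two orders used in practice it is as follows.

| $(r,n)$ | skewness, $k=3$ | kurtosis, $k=4$ |
|---|---|---|
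| $(0,1)$, $(0,2)$ | $T^{-1/2}$ | $T^{-1/2}$ |
| $(0,3)$, $(1,2)$ | $(\log T)^{-1/2}$ | $T^{-1/2}$ |
| $(0,n)$, $n\ge4$ | $(\log T)^{-1/2}$ | $(\log T)^{-1}$ |
| $(1,3)$ | $(\log\log T/\log T)^{1/2}$ | $(\log T)^{-1}$ |
| all other pairs | $(\log\log T/\log T)^{1/2}$ | $\log\log T/\log T$ |

The lower bounds are worst-case statements. They apply to every test, and they hold for a scalar MA(1) whose impulse responses are known. In well-conditioned square systems, by contrast, our estimator has rate $T^{-1/2}$ for every $r$. We also show that any square dynamics admit a model with one more skewed shock that is exponentially hard to detect.

The proofs use the differencing argument of Kagan, Linnik and Rao (1973) and a quantitative form of the theorem of Marcinkiewicz (1939). Logarithmic stability estimates for that theorem are due to Sapogov (1979). Coefficient bounds derived from the ridge property appear in Michelen and Sahasrabudhe (2019) and in Eremenko and Fryntov (2021). We prove the versions we need and claim no priority for these one-dimensional ideas. The estimator is a one-sided bound in the manner of Donoho (1988).

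Section 2 gives the model. Section 3 finds how many higher-order spectra are linearly independent. Section 4 constructs the estimator, and Section 5 proves the lower bounds. Section 6 concludes. Two lemmas are proved in the Appendix.

## 2 Model and Assumptions

Let $y_t$ be the $d$-dimensional stationary solution of

$$\Phi(L)y_t=\sum_{a=1}^{K}\theta_a(L)\varepsilon_{a,t}.\tag{2.1}$$

Here $\Phi(z)=I_d-\sum_{j\le p}\Phi_jz^j$, and each $\theta_a(z)$ is a column of real polynomials of degree at most $q$. The transfer function of shock $a$ is $\psi_a=\Phi^{-1}\theta_a$. Cabello's model is the case in which $K=d$ and $\theta_a$ is the $a$-th column of $\Theta(z)B$.

We identify a Laurent series with its sequence of coefficients and use the $\ell^2$ inner product. Two shocks whose transfer functions agree up to scale and date can be merged into one. Accordingly, we put

$$\operatorname{dist}(\psi,\chi)=\inf_{c\in\mathbb R,\ s\in\mathbb Z}\frac{\|\psi-cz^s\chi\|}{\|\psi\|}.$$

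This is the sine of the smallest angle between $\psi$ and a shift of $\chi$. It is symmetric and satisfies the triangle inequality.

Fix integers $d\ge1$, $p\ge0$, $q\ge1$, $k\ge3$ and $\nu\ge2k$, and a constant $M\ge1$.

**Assumption 2.1.**

1. The $\varepsilon_{a,t}$ are independent across $a$ and $t$, and identically distributed over $t$. They have mean zero, unit variance and $\mathbb E|\varepsilon_{a,t}|^\nu\le M$.
2. $K\le M$, all coefficients of $\Phi$ and $\theta_a$ are bounded by $M$, and $|\det\Phi(z)|\ge1/M$ for $|z|=1$.
3. Each non-Gaussian shock has $\|\psi_a\|\ge1/M$. Any two non-Gaussian shocks have $\operatorname{dist}(\psi_a,\psi_b)\ge1/M$.

The choice $\nu=8$ is Cabello's moment order and covers $k=3,4$. Roots may lie on either side of the unit circle. Part 3 ensures that the difficulty does not come from shocks that are negligible or nearly identical.

Let $\mathcal M$ be the class of these models. Write $d_{ng}$ for the number of non-Gaussian shocks and $\kappa_a$ for the $k$-th cumulant of shock $a$. For $0\le r<n$ we consider, within $\mathcal M$,

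$$H_0:\ d_{ng}\le r,\qquad H_1(\kappa):\ d_{ng}\le n\ \text{ and }\ \#\{a:|\kappa_a|\ge\kappa\}\ge r+1 .$$

We will show that the critical size of $\kappa$ is

$$\omega_T=\begin{cases}T^{-1/2}, & r+n<k,\\ (\log T)^{1-k/2}, & r+n=k,\ \text{ or } r=0 \text{ and } n>k,\\ (\log T/\log\log T)^{1-k/2}, & r+n>k \text{ and } r\ge1 .\end{cases}\tag{2.2}$$

Positive constants $c,C$ may change from line to line. They depend only on $d,p,q,k,\nu,M$ and on quantities declared fixed. Total variation distance is denoted by $\mathrm{TV}$.

## 3 Higher-order Spectrum with Excess Shocks

### 3.1 Cumulants of a filtered shock

For a vector Laurent polynomial $A$, define the array

$$S(A)_{t_1,\dots,t_k}=\sum_sA_{t_1-s}\otimes\cdots\otimes A_{t_k-s}.$$

The $k$-th order cumulants of $\sum_aA_a(L)\varepsilon_{a,t}$ are $\sum_a\kappa_aS(A_a)$, and the spectrum of order $k$ is the Fourier transform of this array. Note that $S(cz^sA)=c^kS(A)$. For bounded degrees the arrays lie in a finite-dimensional space, on which we use the maximum norm.

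### 3.2 Number of linearly independent spectra

It is classical that the $k$-th tensor powers of $k+1$ pairwise non-proportional vectors are linearly independent. Summation over dates lowers this number by two.

**Proposition 3.1.**

(i) *For every $J\ge k$ there are distinct reals $\beta_1,\dots,\beta_J\notin\{0,\pm1\}$ and nonzero $c_1,\dots,c_J$ with $\sum_ac_aS(1+\beta_az)=0$.*

(ii) *Fix $\ell$ and $\delta>0$. Let $\mathcal A$ and $\mathcal B$ be families of vector polynomials of degree at most $\ell$ and norm in $[\delta,1/\delta]$, with at most $k-1$ members in total. Suppose that the members of each family are at mutual distance at least $\delta$, and that $A_1\in\mathcal A$ is at distance at least $\delta$ from $\mathcal B$. Then, for all real coefficients and with the sum taken over both families,*

$$|c_1|\le C\Big\|\sum_ac_aS(A_a)\Big\|.$$

*Proof of (i).* Every entry of $S(1+\beta z)$ is $0$, $1+\beta^k$, or $\beta^j$ with $1\le j<k$. Choose distinct $\beta_a\notin\{0,\pm1\}$ with product $(-1)^J$, and put

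$$u_a=\frac1{\beta_a\prod_{b\ne a}(\beta_a-\beta_b)},\qquad c_a=u_a(1+\beta_a^{J-k})\neq0 .$$

The sum $\sum_au_a\beta_a^j$ is the divided difference of $x^{j-1}$. It equals $-1$ for $j=0$, $0$ for $0<j<J$, and $1$ for $j=J$. Hence $\sum_ac_a\beta_a^j=0$ for $1\le j<k$, and $\sum_ac_a(1+\beta_a^k)=0$.

*Proof of (ii).* A member of $\mathcal B$ may be arbitrarily close to a member of $\mathcal A$, so we must control derivatives of $S$. Let $S'(A)[U]$ be the derivative at $A$ in direction $U$.

*Claim.* Let $A_a$ be nonzero Laurent polynomials at positive mutual distance, and let $U_a\ne0$. Give $a$ weight 1 if $U_a$ is a scalar multiple of $A_a$, and weight 2 otherwise. If the total weight is between $1$ and $k-1$, then $\sum_aS'(A_a)[U_a]\ne0$.

To prove the claim, shift each pair so that the support of $A_a$ has endpoints $0$ and $\ell_a$. Let $R_a$ be the maximum of $|i-j|$ over $i\in\operatorname{supp}A_a$ and $j\in\operatorname{supp}A_a\cup\operatorname{supp}U_a$. Put $R=\max_aR_a$. Choose $u,v\in\mathbb R^d$ not orthogonal to any nonzero coefficient of any $A_a$ or $U_a$.

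Contract the first slot of $S'(A)[U]$ with $u$ at date $0$, the second with $v$ at date $R$, and the others with a variable sequence $w$. With $l_s=\langle w,z^{-s}A\rangle$, the result is

$$\sum_s\big[(u'U_s)(v'A_{s+R})+(u'A_s)(v'U_{s+R})\big]l_s^{k-2}+(k-2)\sum_s(u'A_s)(v'A_{s+R})\,l_s^{k-3}\langle w,z^{-s}U\rangle .$$

There are three cases.

- If $R_a<R$, everything vanishes.
- If $R_a=R>\ell_a$, the weight is 2 and the second sum vanishes. The first sum can have nonzero terms only at $s=0$ and $s=\ell_a-R$, and at least one of them is nonzero.
- If $R_a=R=\ell_a$, then $U_a$ is supported in $[0,R]$ and only $s=0$ contributes. We obtain a nonzero multiple of $l_0^{k-2}$ if the weight is 1. Otherwise we obtain $l_0^{k-3}l'$, where $l'$ is a linear form not proportional to $l_0$.

The total is therefore a nonempty sum of nonzero multiples of terms $l_i^{k-2}$, to which we give weight 1, and $l_i^{k-3}l_i'$, to which we give weight 2. The $l_i$ are pairwise non-proportional, and the total weight is at most $k-1$.

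Fix one term $i$. For each other term $j$, choose a direction on which $l_j$ vanishes and $l_i$ does not, and differentiate in that direction as many times as the weight of $j$. This annihilates term $j$. Term $i$ is differentiated at most $k-2$ times if its weight is 1, and at most $k-3$ times if its weight is 2, so it remains nonzero. The claim follows.

Now suppose that (ii) fails along a sequence with $c_1=1$, and pass to a subsequence on which all the polynomials converge. Limits at distance zero occur only in disjoint pairs, with one member from each family, and $A_1$ is in no pair.

In each pair $(A,B)$, shift and rescale $B$ so that $B=A+hV$ with $V\perp A$, $\|V\|=1$ and $h\to0$. If $h=0$ along a subsequence, merge the two terms. Otherwise assume that $V$ converges, and rewrite the two terms as a combination of $S(A)$ and $(S(A+hV)-S(A))/h$. The latter converges to $S'(A)[V]$.

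Since $S(A)=S'(A)[A]/k$, the claim shows that the limiting arrays are linearly independent. All coefficients in the rewritten sum thus tend to zero, which contradicts $c_1=1$. ∎

Thus, when $r+n<k$, the spectrum of order $k$ distinguishes $H_0$ from $H_1$ in a stable way. From $r+n=k$ onward it may fail to do so. For example,

$$\tfrac9{128}S(1+2z)-\tfrac7{128}S(1-2z)=S(1+z/4)\qquad(k=3).\tag{3.1}$$

## 4 Estimating the Number of non-Gaussian Shocks

### 4.1 The estimator

Put $\ell=q+2dp$, $W=4\ell+2dp+1$ and $\tau=1/(dW+3)$. Let $Y_t$ stack $y_t,\dots,y_{t+W-1}$. Write $F_P$ for its law under the model $P$, and $F_T$ for its empirical law in the sample $y_1,\dots,y_T$. With hats denoting characteristic functions, define

$$\Delta_T(F,F')=\sqrt T\max_{|j|\le k}\Big|\int x^j\,d(F-F')\Big|+T^\tau\sup_{|w|\le\log T}|\hat F(w)-\hat F'(w)|,$$

where $j$ is a multi-index.

**Lemma 4.1.** *$\Delta_T(F_T,F_P)$ is bounded in probability, uniformly over $P\in\mathcal M$.*

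*Proof.* The coefficients of the $\psi_a$ decay geometrically, uniformly over $\mathcal M$. Replacing $\varepsilon_{a,s}$ by an independent copy therefore changes $Y_t$ by at most $Ce^{-c|t-s|}$ in $L^{2k}$. By the Hölder and Efron–Stein inequalities, each sample moment of order at most $k$ has variance at most $C/T$. Likewise, $\hat F_T(w)$ has variance at most $C|w|^2/T$.

Apply Chebyshev's inequality at level $T^{-\tau}$ on a grid of mesh $T^{-\tau}$ in the ball $|w|\le\log T$. The total failure probability is at most $CT^{\tau(dW+2)-1}(\log T)^{dW+2}$, which tends to zero. Between grid points, use that the Lipschitz constants of $\hat F_T$ and $\hat F_P$ have bounded expectation. ∎

Fix $\alpha\in(0,1)$. Choose $C_\alpha$ so that, for large $T$, the event $\Delta_T(F_T,F_P)<C_\alpha$ has probability at least $1-\alpha$ under every $P\in\mathcal M$. Set

$$\hat d=\min\{d_{ng}(Q):Q\in\mathcal M,\ \Delta_T(F_T,F_Q)<C_\alpha\},$$

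with $\hat d=0$ if the set is empty. This estimator does not depend on $r$ or $n$.

### 4.2 Rate of detection

**Proposition 4.1.** *Under Assumption 2.1 there is $C$ such that, for all large $T$ and all $0\le r<n$,*

$$\inf_{P\in\mathcal M}P\big(\hat d\le d_{ng}(P)\big)\ge1-\alpha,\qquad\inf_{P\in H_1(C\omega_T)}P(\hat d>r)\ge1-\alpha .$$

The logarithmic cases use the following lemma, which is proved in the Appendix. Logarithms of characteristic functions are continuous and vanish at zero.

**Lemma 4.2.** *Fix $D$, $b_0>0$ and $M'$. There are $c,C,H_*$ with the following property. Let $\xi$ have mean zero and $\mathbb E|\xi|^{k+1}\le M'$. Suppose that its characteristic function $\phi$ has no zero on $[-b,b]$, where $b\ge b_0$, and that $\log\phi$ is within $e^{-\Lambda}$ of a polynomial of degree less than $D$ on that interval. If*

$$H\ge H_*\quad\text{and}\quad H\log(2+\sqrt H/b)\le c\Lambda,$$

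*then the $k$-th cumulant of $\xi$ is at most $CH^{1-k/2}$ in absolute value, and $|\log\phi(t)|\le C(1+t^2)$ for $|t|\le\min(b,\sqrt H)$.*

*Proof of Proposition 4.1.* Work on the event $\Delta_T(F_T,F_P)<C_\alpha$. There $\hat d\le d_{ng}(P)$, which gives the first assertion. Suppose that $d_{ng}(P)\le n$ and $\hat d\le r$. Then some $Q\in H_0$ satisfies $\Delta_T(F_P,F_Q)\le2C_\alpha$.

Call a non-Gaussian shock of $P$ *isolated* if its transfer function is at distance at least $1/(2M)$ from those of all non-Gaussian shocks of $Q$. By the triangle inequality, at most $r$ non-Gaussian shocks of $P$ are not isolated. It therefore suffices to prove $|\kappa_1|\le C\omega_T$ for an isolated shock, which we label 1.

**Step 1: reduction to moving averages.** Put $g=\det\Phi_P\det\Phi_Q$ and $x_t=g(L)y_t$. Under either model, $x_t$ is a moving average whose filters $A_a=g\psi_a$ have degree at most $\ell$. Since $c\le|g|\le C$ on the unit circle, norms and distances change only by bounded factors. From now on, "filter" means the polynomial $A_a$ of a non-Gaussian shock.

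The vector $X=(x_{-2\ell},\dots,x_{2\ell})$ is a bounded linear function of $W$ consecutive observations. Writing $\phi^P,\phi^Q$ for its characteristic functions, we obtain

$$\Big\|\sum_{a\in P}\kappa_aS(A_a)-\sum_{b\in Q}\kappa_bS(A_b)\Big\|\le CT^{-1/2},\tag{4.1}$$

$$|\phi^P(w)-\phi^Q(w)|\le CT^{-\tau}\qquad(|w|\le c\log T).\tag{4.2}$$

If $r+n<k$, then (4.1) and Proposition 3.1(ii) give $|\kappa_1|\le CT^{-1/2}$. This settles the first case of (2.2).

**Step 2: approximation by polynomials.** Under either model, $X=\sum_iv_i\xi_i$ plus an independent Gaussian vector. The index $i$ runs over the non-Gaussian shocks at finitely many dates, and $v_i$ is a shifted filter truncated to $[-2\ell,2\ell]$. Let $D-3$ be a constant that bounds the number of these columns in the two models together. Put

$$\rho=T^{-\tau/(8D)},\qquad\Lambda=\tfrac\tau2\log T .$$

Choose a unit vector $w_0$, supported on date $0$, such that some column of shock 1 has $|v_i'w_0|\ge c$. Fix $b_0>0$ such that $|\phi^P(tw_0)|\ge1/2$ for $|t|\le b_0$. We prove the following statement.

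> (∗) Let $b_0\le b\le\sqrt\Lambda$, and suppose that $|\phi^P(tw_0)|\ge\rho$ for $|t|\le b$. Let $i$ be a column of $P$ with $v_i'w_0\ne0$, whose filter is at distance at least $\rho$ from all filters of $Q$. Then the log characteristic function $f_i$ of $\xi_i$ is within $o(e^{-\Lambda})$ of a polynomial of degree less than $D$ on $|t|\le|v_i'w_0|\,b$.

The column $v_i$ is not truncated and is supported in $[-\ell,\ell]$. Every other column of either model is therefore untruncated or orthogonal to $v_i$. By compactness, distinct shifts of one polynomial of degree at most $\ell$ make an angle bounded away from zero. Hence, for each other column $j$ of either model, there is $e_j$ with

$$v_j'e_j=0,\qquad v_i'e_j=1,\qquad|e_j|\le C/\rho .$$

Complete this list to $D$ vectors with at least three copies of $v_i/|v_i|^2$.

Consider the convex set of points within $c\rho$ of the segment $\{tw_0:|t|\le b\}$. On this set $|\phi^P|\ge\rho/2$, because $\phi^P$ is Lipschitz. By (4.2), also $|\phi^Q|\ge\rho/4$ and

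$$|\log\phi^P-\log\phi^Q|\le CT^{-\tau}/\rho .$$

Apply to this difference, at the point $tw_0$, the $D$ difference operators with steps $he_j$, where $|h|\le c\rho^2$. They annihilate the terms of all other columns and the quadratic Gaussian terms. What remains is

$$|\Delta_h^Df_i(u)|\le CT^{-\tau}/\rho\qquad(|u|\le|v_i'w_0|\,b).$$

A $D$-th difference with step $Nh$ is a sum of $N^D$ differences with step $h$. Whitney's theorem states that a continuous function on an interval is within $C_D$ times its largest $D$-th difference of a polynomial of degree less than $D$ (DeVore and Lorentz, 1993, Chapter 6). The approximation error is therefore at most

$$CT^{-\tau}\rho^{-1}(b/\rho^2)^D\le CT^{-5\tau/8}\Lambda^{D/2}=o(e^{-\Lambda}).$$

This proves (∗).

**Step 3: the bound valid in all cases.** Apply (∗) with $b=b_0$ to the chosen column of shock 1. Then apply Lemma 4.2 with $H=c\Lambda/\log\Lambda$. This gives $|\kappa_1|\le C(\log T/\log\log T)^{1-k/2}$ and settles the third case of (2.2).

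**Step 4: the cases $r+n=k$ and $r=0$.** Suppose first that some filter $A_b$ of $Q$ is at distance less than $\rho$ from some filter $A_a$ of $P$. Then $r\ge1$, so $r+n=k$. We have $S(A_b)=c'S(A_a)+O(\rho)$ for some scalar $c'$. Substituting this in (4.1) leaves at most $k-1$ filters. Since shock 1 is isolated, $a\ne1$, and Proposition 3.1(ii) gives $|\kappa_1|\le C\rho$. This is more than enough.

Otherwise, every filter of $P$ satisfies the distance condition in (∗). Let $b$ be the largest number not exceeding $\sqrt\Lambda$ such that $|\phi^P(tw_0)|\ge\rho$ on $[-b,b]$. Summing (∗) over the columns shows that $\log\phi^P(tw_0)$ is within $e^{-\Lambda}$ of a polynomial of degree less than $D$ on $[-b,b]$.

We claim that $b\ge c\sqrt\Lambda$. If $b$ is less than a sufficiently small multiple of $\sqrt\Lambda$, then $|\phi^P(bw_0)|=\rho$, and Lemma 4.2 applies to $w_0'X$ with $H=\max(b^2,H_*)$. It yields $\log(1/\rho)\le C(1+b^2)$, which proves the claim.

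By (∗), the log characteristic function of shock 1 is now within $e^{-\Lambda}$ of a polynomial on $|t|\le c\sqrt\Lambda$. Lemma 4.2 with $H=c\Lambda$ gives $|\kappa_1|\le C(\log T)^{1-k/2}$. ∎

### 4.3 Square systems

Suppose that, under the alternative, the vectors $\psi_a(1)$ of the non-Gaussian shocks form a matrix of full column rank whose smallest singular value is at least $1/M$. This is a uniform version of a property of Cabello's model. Then $\hat d$ has rate $T^{-1/2}$ for every $r$.

To see this, set $t_1=0$ in (4.1) and sum over the other dates. This gives

$$\sum_{a\in P}\kappa_aA_a(1)^{\otimes k}-\sum_{b\in Q}\kappa_bA_b(1)^{\otimes k}=O(T^{-1/2}).$$

As a $d^{k-1}\times d$ matrix, the second sum has rank at most $r$. Under $H_1(\kappa)$, the $(r+1)$-th singular value of the first sum is at least $c\kappa$. Hence $\kappa\le CT^{-1/2}$. This argument is Cabello's rank identity at frequency zero. It shows that unknown root location alone does not cause logarithmic rates.

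## 5 Lower Bounds and an Example

### 5.1 Shocks with one non-Gaussian cumulant

Proposition 3.1(i) cancels cumulants of order $k$, but a test may use any feature of the data. We therefore need shocks whose other cumulants vanish up to a high order. The next lemma is proved in the Appendix.

**Lemma 5.1.** *There are $c,C$, depending only on $k$, with the following property. For every integer $m\ge k$ and $0<|\lambda|\le cm^{1-k/2}$, there is a compactly supported law $\mu_{m,\lambda}$ with variance $1$, $k$-th cumulant $\lambda$, and all other cumulants of order at most $m$ equal to zero. For $0<b\le\sqrt m/3$, it is within $(Cb/\sqrt m)^m$, in total variation norm, of a signed measure whose Fourier transform equals*

$$\exp\{-t^2/2+\lambda(it)^k/k!\}\qquad\text{for }|t|\le b .$$

We put $\mu_{m,0}=N(0,1)$. For $m>\nu$, the $\nu$-th absolute moments of these laws are uniformly bounded.

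**Lemma 5.2.** *Fix real numbers $\beta_a,\sigma_a,\sigma_a'$ for $a\le J$. Fix also $\sigma>0$ and $\beta$ with $|\beta|\ne1$. Let*

$$x_t=\sigma(1+\beta L)\eta_t+\sum_a\sigma_a(1+\beta_aL)\xi_{a,t},\qquad x_t'=\sigma(1+\beta L)\eta_t+\sum_a\sigma_a'(1+\beta_aL)\xi_{a,t}' ,$$

*where the inputs are independent i.i.d. sequences, and $\xi_a,\xi_a'$ have laws $\mu_{m,\lambda_a},\mu_{m,\lambda_a'}$. Suppose that the two sums over $a$ have the same joint cumulants of orders $2$ and $k$. Then the total variation distance between $(x_1,\dots,x_T)$ and $(x_1',\dots,x_T')$ is at most*

1. *$CTe^{-cm}$, if $\eta_t$ is standard Gaussian;*
2. *$CT(C/m)^{m/2}$, if $\eta_t$ has a fixed law whose characteristic function has compact support.*

*Proof.* We may assume that $m$ is large. Replace the law of $\eta_t$ by a signed measure whose Fourier transform is supported in $[-b,b]$. In case 2, take $b$ constant and make no change.

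In case 1, take the transform $e^{-t^2/2}\chi(2t/b)$, where $\chi$ is smooth and even, equals 1 on $[-1,1]$, and is supported in $[-2,2]$. The removed part of the transform and its second derivative have $L^1$ norms at most $Ce^{-cb^2}$. Hence the error in total variation norm is at most $Ce^{-cb^2}$.

Next replace the laws of all $\xi_{a,t}$ and $\xi_{a,t}'$ by the signed measures of Lemma 5.1 for the interval $|t|\le C_1b$. Gaussian laws need no change.

Let $w\in\mathbb R^T$, extended by zeros. The Fourier transform at $w$ of either resulting signed measure vanishes unless $\sigma|w_s+\beta w_{s+1}|\le b$ for all $s$. In that case

$$\max_s|w_s|\le\frac b{\sigma\,\big||\beta|-1\big|}.$$

If $C_1$ is large, the arguments of all remaining factors then lie in $[-C_1b,C_1b]$. Their product depends only on the cumulants of orders $2$ and $k$ of the sum over $a$. The two signed measures on $\mathbb R^T$ therefore coincide.

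If each replacement costs at most $\delta$, the total error is at most $2[(1+\delta)^{(J+1)(T+1)}-1]$. The distance is thus at most $CT\delta$. In case 1, take $b$ to be a small multiple of $\sqrt m$, so that $\delta\le Ce^{-cm}$. In case 2, $\delta\le(C/m)^{m/2}$. ∎

### 5.2 Optimality of the three rates

**Proposition 5.1.** *Fix $0\le r<n$ and $\alpha\in(0,1)$, and let $M\ge M_0(d,k,\nu,n)$. There is $c>0$ such that, for all large $T$, there are $Q\in H_0$ and $P\in H_1(c\omega_T)$ whose laws of $(y_1,\dots,y_T)$ are within $\alpha$ in total variation. The two models have the same MA(1) lag polynomials, which do not depend on $T$. Under $P$, exactly $n$ shocks are non-Gaussian, and all of them have $|\kappa_a|\ge c\omega_T$.*

*Proof.* Let coordinates $2,\dots,d$ be independent Gaussian white noises. We construct the first coordinate.

*First case of (2.2).* Take $n$ filters $1+\beta_aL$ with distinct nonzero $\beta_a$. Let $\gamma$ be the standard Gaussian density. Choose a bounded function $f$ with $\int x^jf\gamma=0$ for $0\le j<k$ and $\int x^kf\gamma=1$.

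Under $Q$, all shocks are Gaussian. Under $P$, they have density $(1+\lambda f)\gamma$, whose $k$-th cumulant is $\lambda$. The sample depends on $n(T+1)$ shocks, each contributing at most $C\lambda^2$ to the Kullback–Leibler divergence. Take $\lambda=cT^{-1/2}$ and apply Pinsker's inequality.

*Second and third cases.* In the second case, put $J=r+n$ and let $\eta_t$ be standard Gaussian. In the third case, put $J=r+n-1$ and let $\eta_t$ have density proportional to $(\sin x/x)^{2\nu+2}$, rescaled to unit variance. This law has a finite $\nu$-th moment and a compactly supported characteristic function. In both cases $J\ge\max(k,n)$.

Take $\beta_a,c_a$ from Proposition 3.1(i), and set

$$y_{1,t}=(1+\beta_1L)(\xi_{1,t}+\eta_t)+\sum_{a=2}^J(1+\beta_aL)\xi_{a,t}.$$

The first structural shock is $(\xi_{1,t}+\eta_t)/\sqrt2$. Let $\lambda$ be a small multiple of $m^{1-k/2}$, and assign the laws of $\xi_a$ as follows.

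| | $a\le n$ | $a>n$ |
|---|---|---|
| $P$ | $\mu_{m,\lambda c_a}$ | $N(0,1)$ |
| $Q$ | $N(0,1)$ | $\mu_{m,-\lambda c_a}$ |

Under $Q$ there are $J-n$ non-Gaussian shocks in the second case and $J-n+1$ in the third, that is, $r$ in both. Under $P$ there are $n$. For large $m$, each of them has a $k$-th cumulant of size at least $c\lambda$. For the first shock this holds whether or not the fixed $k$-th cumulant of $\eta_t$ is zero. Both models belong to $\mathcal M$ when $M$ is large enough.

The autocovariances of the two models agree. Their $k$-th cumulants differ by $\lambda\sum_ac_aS(1+\beta_az)=0$. Apply Lemma 5.2 with $m=\lceil C\log T\rceil$ in the second case and $m=\lceil5\log T/\log\log T\rceil$ in the third. The distance tends to zero, and $\lambda\asymp\omega_T$. ∎

Every test has error probabilities summing to at least $1-\alpha$ on this pair of models. Together with Proposition 4.1, this shows that $\omega_T$ is the minimax rate. The factor $\log\log T$ has a concrete source: a non-Gaussian component common to both hypotheses can erase the characteristic function outside a bounded set.

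### 5.3 One extra shock in an arbitrary SVARMA model

The obstruction for skewness is present at every value of the lag polynomials in Cabello's model.

**Corollary 5.1.** *Fix a square model $\Phi(L)y_t=\Theta(L)B\varepsilon_t$ of orders $(p,q)$, with $B$ invertible and $\det\Phi\det\Theta\ne0$ on the unit circle. Fix arbitrary standardized laws for shocks $2,\dots,d$. There are $c,C$ such that, for each $0<\kappa\le c$, one can find*

- *a law with skewness $\kappa$ for the first shock, and*
- *a model (2.1), of orders at most $(p+1,q+1)$, in which that shock is replaced by two independent shocks, each with absolute skewness at least $\kappa$, whose transfer functions are fixed multiples of $\psi_1(z)(1\pm2z)/(1+z/4)$,*

*such that the two laws of $(y_1,\dots,y_T)$ satisfy*

$$\mathrm{TV}\le CT\,e^{-c/\kappa^2}\qquad\text{for all }T.$$

*The three constructed shocks have smooth densities and uniformly bounded eighth moments.*

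*Proof.* Put $\sigma_1^2=27/160$ and $\sigma_2^2=7/160$, and compare

$$x_t=(1+L/4)\varepsilon_t\quad\text{with}\quad x_t'=\sigma_1(1+2L)\varepsilon_t'+\sigma_2(1-2L)\varepsilon_t''.$$

Both processes have autocovariances $17/16$ and $1/4$ at lags 0 and 1. Give $\varepsilon,\varepsilon',\varepsilon''$ the skewness coefficients

$$\kappa,\qquad\frac{9\kappa}{128\sigma_1^3}\approx1.01\kappa,\qquad-\frac{7\kappa}{128\sigma_2^3}\approx-5.98\kappa .$$

By (3.1), the third cumulants of $x$ and $x'$ agree.

Construct each shock as $(\xi+Z)/\sqrt2$, where $Z$ is an independent standard Gaussian and $\xi$ comes from Lemma 5.1 with $m=\lfloor c/\kappa^2\rfloor$. The Gaussian parts of $x$ and $x'$ both have the law of $(1+L/4)\eta_t/\sqrt2$. By Lemma 5.2, any $N$ consecutive values of $x$ and $x'$ are within $CNe^{-cm}$ in total variation.

Use $e=(1+L/4)^{-1}x$, or $e=(1+L/4)^{-1}x'$, as the first input of the square model. Multiplying by $1+L/4$ shows that the second choice has the stated form (2.1). In both cases, $e$ is the sum of an i.i.d. $N(0,1/2)$ sequence and an independent white noise of variance $1/2$. It remains to compare the two laws of $(\psi_1(L)e_t)_{1\le t\le T}$.

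This vector is a fixed linear function of $U=(\langle u_j,e\rangle)_j$. Here the $u_j$, at most $dT$ in number, are an orthonormal basis for the span of the sequences $s\mapsto w'\psi_{1,t-s}$, with $w\in\mathbb R^d$ and $1\le t\le T$.

Since $\psi_1$ is rational, the left tails of these sequences lie in a fixed finite-dimensional space of geometrically decaying sequences. So do their right tails, after translation by $T$. Each $u_j$ therefore has norm at most $Ce^{-cm}$ outside $[-m,T+m]$.

Write $\langle u_j,e\rangle$ as a linear form in $x$, or in $x'$, and truncate it to the dates $[-2m,T+2m]$. The resulting vector is $\tilde U=(\langle\tilde u_j,e\rangle)_j$, with

$$\sum_j\|u_j-\tilde u_j\|^2\le CTe^{-2cm}.$$

Condition on the non-Gaussian part of $e$. Then $U$ and $\tilde U$ are Gaussian, and $U$ has covariance $I/2$. Their covariances differ by $O(\sqrt Te^{-cm})$ in Frobenius norm, and their means differ by the same order in root mean square. Hence $\mathrm{TV}(U,\tilde U)\le C\sqrt Te^{-cm}$ under either model.

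Finally, the two laws of $\tilde U$ are within $C(T+m)e^{-cm}$. The triangle inequality completes the proof. ∎

For these laws, no test of the square model has power appreciably above its size until $T$ is exponential in $\kappa^{-2}$. By Section 4.3, a sample of order $\kappa^{-2}$ already suffices to detect that the shock is skewed.

## 6 Conclusion and Final Remarks

Over the class of Assumption 2.1, with $M$ large enough, the minimax rate for counting non-Gaussian shocks through their $k$-th cumulants is (2.2). In well-conditioned square systems the count has the parametric rate, whatever the location of the roots. With excess shocks, that rate survives exactly when the two competing counts add up to less than $k$. Beyond this threshold the worst-case rate is logarithmic for every procedure.

The results concern rates, and we have not optimized the constants. The estimator searches over the whole model class and serves as a benchmark, not as a practical algorithm. The lower bounds use specially constructed shock laws, so parametric restrictions on those laws may allow faster rates.

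## Appendix

### A.1 Proof of Lemma 4.2

**Preliminaries.** Since $\phi(-t)=\overline{\phi(t)}$, we may take the approximating polynomial to be $\Pi(it)$, where $\Pi(z)=\sum_{j<D}p_jz^j$ has real coefficients. Put $p_j=0$ for $j\ge D$.

On a fixed neighbourhood of zero, $\log\phi$ is bounded in $C^{k+1}$. The $p_j$ are therefore bounded. The Landau–Kolmogorov interpolation inequality between $C^0$ and $C^{k+1}$ shows that the $k$-th cumulant of $\xi$ is $k!\,p_k+O(e^{-\Lambda/(k+1)})$.

Let $R$ be the largest number not exceeding $\sqrt H$ such that $|p_j|R^j\le H$ for all $j\ge3$. It suffices to prove that $R\ge c\sqrt H$. Indeed, this gives $|p_j|\le CH^{1-j/2}$ for $j\ge3$, from which both conclusions follow.

We may thus suppose that $R<\sqrt H$, so that $\max_{j\ge3}|p_j|R^j=H$. Note that $|\Pi(z)|\le C_1H$ for $|z|\le10R$.

**An approximate ridge inequality.** Put $b'=\min(b,R)$, $m=\lceil3C_1H\rceil+4$, and $t_j=jb'/m$ for $0\le j\le m$. Let $l_j$ be the Lagrange polynomials for the nodes $it_j$. For $|z|\le R$,

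$$\sum_j|l_j(z)|\le\Big(\frac{2Rm}{b'}\Big)^m\frac{2^m}{m!}\le\Big(\frac{4eR}{b'}\Big)^m .$$

By Hermite's contour formula on $|\zeta|=5R$, interpolating an entire function $F$ at these nodes gives an error of at most $2^{-m}\max_{|\zeta|\le5R}|F|$ on $|z|\le R$.

Define the random variables $V_z=\sum_jl_j(z)e^{it_j\xi}$. Then

$$\mathbb E\,V_z\overline{V_w}=\sum_{j,h}l_j(z)\overline{l_h(w)}\,\phi(t_j-t_h).$$

If $\phi(t)$ is replaced by $e^{\Pi(it)}$, the right side becomes the two-variable interpolant of $e^{\Pi(z+\bar w)}$. Hence, for $|z|,|w|\le R$,

$$\big|\mathbb E\,V_z\overline{V_w}-e^{\Pi(z+\bar w)}\big|\le2e^{-\Lambda}(4eR/b')^{2m}+3\cdot2^{-m}e^{C_1H}\le\tfrac12e^{-C_1H}.$$

The last step uses $H\log(2+\sqrt H/b)\le c\Lambda$ with $c$ small. The relative error is therefore at most $1/2$. The Cauchy–Schwarz inequality for $V_z$ and $V_{\bar z}$ now gives

$$\operatorname{Re}\Pi(\zeta)-\Pi(\operatorname{Re}\zeta)\le\log3\qquad(|\zeta|\le2R).\tag{A.1}$$

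**Conclusion.** Consider real polynomials $\pi$ of degree less than $D$, with no terms of degree below 3 and with largest coefficient 1 in absolute value. For each of them, $\operatorname{Re}\pi(\zeta)-\pi(\operatorname{Re}\zeta)$ is positive somewhere in the unit disc.

Indeed, let $a\zeta^j$ be the lowest term of $\pi$. Then $a(\cos j\vartheta-\cos^j\vartheta)$ is positive at $\vartheta=2\pi/j$ if $a>0$, and at $\vartheta=\pi/j$ if $a<0$. Take $\zeta$ small with that argument. By compactness, the maximum over the disc is at least a constant $c_D>0$.

Apply this to $H^{-1}\sum_{j\ge3}p_jR^j\zeta^j$. In (A.1), the constant and linear terms of $\Pi$ cancel, and the quadratic term contributes at least $-CR^2$. Hence $c_DH\le CR^2+\log3$. For $H\ge H_*$ this gives $R\ge c\sqrt H$. ∎

### A.2 Proof of Lemma 5.1

**A signed density with the right moments.** Let $\gamma$ be the standard Gaussian density, let $Z\sim\gamma$, and put

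$$G(z)=\sum_{j=0}^m\frac{(\lambda z^k/k!)^j}{j!},\qquad g(x)=\mathbb E\,G(x+iZ).$$

Both are real polynomials of degree $N=km$. The Hermite polynomials satisfy $He_j(x)=\mathbb E(x+iZ)^j$, so

$$\int e^{zx}g(x)\gamma(x)\,dx=e^{z^2/2}G(z).$$

Thus $g\gamma$ has total mass one and the required moments up to order $m$. We will make it nonnegative without changing those moments.

**The zeros of $g$.** For $|u|\le m/5$,

$$\Big|e^u-\sum_{j\le m}u^j/j!\Big|\le(e/5)^{m+1}e^{m/5}<e^{-m/5}\le|e^u|.$$

Fix $A\ge2$, to be chosen below in terms of $k$. If $|\lambda|\le cm^{1-k/2}$ with $c$ small, it follows that $G$ has no zero in $|z|\le2A\sqrt m+2\sqrt N$.

We use Grace's theorem (Rahman and Schmeisser, 2002, Chapter 3). It states that if two polynomials $G,F$ of degree $N$ satisfy $\sum_j(-1)^jG^{(j)}(x_0)F^{(N-j)}(x_0)=0$, then every closed disc containing all zeros of $F$ contains a zero of $G$.

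For $F(z)=He_N(z-x_0)$, this sum equals $N!\,g(x_0)$, and the zeros of $F$ lie in $|z-x_0|\le2\sqrt N$. Every complex zero of $g$ therefore has modulus greater than $2A\sqrt m$. Factoring $\tilde g=g/g(0)$ over its zeros gives, for real $x$,

$$\tilde g(x)\ge2^{-km}\quad(|x|\le A\sqrt m),\qquad|\tilde g(x)|\le(2|x|/\sqrt m)^{km}\quad(|x|\ge A\sqrt m).$$

**Moving the tails inward.** Let $I=[-\sqrt m,\sqrt m]$, and let $\pi$ be a polynomial of degree at most $m$. Expansion in Legendre polynomials gives $\sup_I|\pi|\le(m+1)^2\int_I|\pi|$. Chebyshev's growth bound gives $|\pi(x)|\le(2|x|/\sqrt m)^m\sup_I|\pi|$ outside $I$.

Choose $A$ so large that $(2y)^{k+1}\le e^{y^2/4}$ for $y\ge A$, and that $2(m+1)^2e^{-A^2m/4}\le2^{-km}\gamma(\sqrt m)$ for all $m\ge1$. Then

$$\Big|\int_{|x|>A\sqrt m}\pi\tilde g\gamma\Big|\le2(m+1)^2e^{-A^2m/4}\int_I|\pi|\le\min_I(\tilde g\gamma)\int_I|\pi| .$$

By the Hahn–Banach theorem, there is a real function $h$ supported on $I$, with $|h|\le\min_I(\tilde g\gamma)$, that has the same moments up to order $m$ as $\tilde g\gamma\,\mathbf 1_{\{|x|>A\sqrt m\}}$.

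The function $\tilde g\gamma\,\mathbf 1_{\{|x|\le A\sqrt m\}}+h$ is nonnegative and not almost everywhere zero. It has the same moments up to order $m$ as $\tilde g\gamma$. Its mass is $1/g(0)$, so $g(0)>0$. Multiplying it by $g(0)$ gives the density of $\mu_{m,\lambda}$.

**The Fourier transform.** The entire function

$$E(t)=\exp\{-t^2/2+\lambda(it)^k/k!\}-\hat\mu_{m,\lambda}(t)$$

vanishes to order greater than $m$ at zero. It is bounded by $2e^{Am}$ on the complex disc $|t|\le\sqrt m$. By the Schwarz lemma, $|E(t)|\le2(e^A|t|/\sqrt m)^m$ on that disc.

Let $\chi$ be the cutoff from the proof of Lemma 5.2. By Cauchy's estimates, $u\mapsto\chi(u)E(bu)$ has $C^2$ norm at most $(Cb/\sqrt m)^m$. Its inverse Fourier transform obeys a bound of the same form in $L^1$, and that norm is unchanged by dilation. Adding the inverse Fourier transform of $\chi(t/b)E(t)$ to $\mu_{m,\lambda}$ gives the required signed measure. ∎
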